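# Stochastic Optimal Control Matching without Exponential Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Optimal Control Matching (SOCM) turns a control problem into a convex least-squares problem whose solution is the optimal control. It relies on an importance weight whose variance grows exponentially with the dimension $d$ and the inverse noise level $1/\lambda$. Later losses avoid this weight by changing the landscape. We construct a least-squares loss that has exactly the SOCM landscape and whose weights have bounded second moments. We assume that the drift, the gradient of the value function and the adjoint drift are Lipschitz, with a constant $\Lambda$. We need neither convex costs nor a short horizon $T$. For fixed $\Lambda$ and $T$, well-conditioned noise, data of size $\sqrt d$ and regular parameterizations, the gradient variance is $O(d)$, and one draw of the loss takes $(d/\lambda)^{o(1)}$ evaluations of the data in expectation. There is no time-discretization bias, and control and noise may enter through different matrices. The cost is exponential in $\Lambda T$, and we show that this is unavoidable.

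## 1 Introduction

Steering a noisy system at minimal cost underlies rare-event simulation (Hartmann and Schütte, 2012), sampling from unnormalized densities (Zhang and Chen, 2022) and reward fine-tuning of diffusion models (Domingo-Enrich et al., 2024). In high dimension, the usual approach is to parameterize the control and minimize a loss by stochastic gradient methods (Nüsken and Richter, 2021).

Diffusion models are trained by regression on samples from the target law. A control problem provides no such samples. Domingo-Enrich et al. (2023) showed that a regression loss exists nonetheless. Their SOCM loss equals, up to constants, the mean squared distance to the optimal control along optimal trajectories. It reaches those trajectories by reweighting simulated ones, and they identify the variance of the weight as the main obstacle to harder problems. An error of fixed size in each coordinate of the sampling control already makes this variance exponential in $d$.

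We keep the landscape of SOCM and remove the exponential variance. Our contributions are the following.

- We construct a least-squares loss whose expectation is the SOCM objective (Theorem 1). Its gradient variance is linear in $d$, and its cost is subpolynomial in $d$ and $1/\lambda$. It needs no warm start, and it covers problems that have no path-integral representation.
- We construct a matching vector field whose mean is the optimal control at every point (Proposition 1). It gives a convex loss with no weights under an arbitrary sampling control.
- We show that the Lipschitz assumption cannot be dropped, and that the cost must be exponential in $\Lambda T$ (Proposition 2).

The main device is to apply the drift through small jumps at Poisson times. The bias of this scheme is exactly a sum of Taylor remainders, which can be estimated without bias at negligible extra variance.

## 2 Framework

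### 2.1 Setup and preliminaries

We study the problem

$$\min_{u\in\mathcal U}\ \mathbb E\Big[\int_0^T\big(\tfrac12|u|^2+f\big)(X^u_t,t)\,dt+g(X^u_T)\Big],$$

$$dX^u_t=\big(b(X^u_t,t)+G(t)u(X^u_t,t)\big)dt+\sqrt\lambda\,\sigma(t)\,dB_t,\qquad X^u_0=x_{\rm init}\in\mathbb R^d .$$

Here $\mathcal U$ consists of the continuous controls that are locally Lipschitz and of linear growth in $x$. The matrix $G(t)$ may be rectangular. The setting of SOCM is $G=\sigma$. After rescaling the state, we assume $\|G\|,\|\sigma\|\le1$ and $\|\sigma^{-1}\|\le\kappa$. Appendix A gives the qualitative regularity assumptions and the cost model.

Vector norms are Euclidean and matrix norms are operator norms. We write $(\nabla b)_{ij}=\partial_ib_j$ and $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$. The letters $C,c$ denote positive universal constants.

**Value function and optimal control.** The value function solves

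$$\partial_tV+\tfrac\lambda2\,\sigma\sigma^\top\!:\!\nabla^2V+\langle b,\nabla V\rangle-\tfrac12|G^\top\nabla V|^2+f=0,\qquad V(\cdot,T)=g, \tag{1}$$

and the optimal control is $u^*=-G^\top\nabla V$. Let $\mu^*$ be the law of $(X^{u^*}_t,t)$ for $t$ uniform on $[0,T]$, and set

$$\mathcal E(u)=\int|u-u^*|^2\,d\mu^* .$$

**The Lipschitz assumption.** We assume throughout that, for known $\Lambda\ge1/T$ and $R\ge0$:

> **(L)** For every $t$, the vector fields $b$, $\nabla V$ and $\Lambda^{-1}(\nabla f+\nabla b\,\nabla V)$ are $\Lambda$-Lipschitz in $x$ and have norm at most $R$ at $x_{\rm init}$.

Section 4 gives convex and multimodal problems in which $\Lambda$ does not depend on $d$. Our bounds use the quantities

$$K=\Lambda T,\qquad \rho_0=\sqrt{\Lambda\lambda d}+R,\qquad \rho(x)=\rho_0+\Lambda|x-x_{\rm init}|,$$

$$\mathsf{Cost}(x)=\exp\Big(CK+C\sqrt{K\log\big(\kappa\rho(x)/\sqrt{\Lambda\lambda}\big)}\Big). \tag{2}$$

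For fixed $\Lambda,T,\kappa$, with $\lambda\le1$ and $R=O(\sqrt d)$, we have $\rho_0^2=O(d)$ and $\mathsf{Cost}(x_{\rm init})=(d/\lambda)^{o(1)}$ as $d/\lambda\to\infty$.

### 2.2 Existing approaches and related work

**The SOCM loss.** Let $G=\sigma$. Domingo-Enrich et al. (2023, Theorem 1 and Proposition 2) construct a matching vector field $w_t$, depending on reparameterization matrices $M$, and a weight $\alpha\propto d\mathbb P^{u^*}/d\mathbb P^v$. They prove that for every sampling control $v$,

$$\mathbb E\Big[\frac\alpha T\int_0^T|u(X^v_t,t)-w_t|^2dt\Big]=e^{-V(x_{\rm init},0)/\lambda}\,\mathcal E(u)+\text{a term independent of }u. \tag{3}$$

Hence $u^*$ is the unique minimizer. However, if $v=u^*+z$ for a constant vector $z$, Girsanov's theorem gives

$$\mathbb E[\alpha^2]/(\mathbb E\alpha)^2=e^{T|z|^2/\lambda}. \tag{4}$$

**Losses that avoid the weight.** In the taxonomy of Domingo-Enrich (2024), the losses with landscape (3) are SOCM, SOCM-Adjoint and cross-entropy, and all three contain $\alpha$. Deleting $\alpha$ keeps $u^*$ as a critical point but can create others.

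Adjoint Matching (Domingo-Enrich et al., 2024; Domingo-Enrich and Han, 2026) has no weight, but its regression target moves with the current control. Trust-region methods (Blessing et al., 2025) pass through a sequence of intermediate targets. Value-matching methods (Du et al., 2026; Liao et al., 2026) fit the value function. None of these is an unbiased estimator of (3).

**Nonlinear Monte Carlo.** Multilevel Picard methods (E et al., 2021) approximate point values of semilinear equations. Hutzenthaler et al. (2019) obtain error $\varepsilon$ at cost $\mathrm{poly}(d)\,\varepsilon^{-2-\delta}$ when the coordinatewise Lipschitz constants of the nonlinearity have bounded sum. This excludes (1), and the scheme can suffer from the curse of dimensionality on control problems (Hutzenthaler and Nguyen, 2025). The preprint arXiv:2612.44687 obtains polynomial tractability for a class of gradient-dependent equations, using estimators of Picard iterates.

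Branching diffusions (Henry-Labordère et al., 2019) are unbiased but need a small horizon or nonlinearity. Syed and Wang (2023) debias nested expectations of fixed depth.

**Sampling.** Huang et al. (2024) estimate Lipschitz diffusion scores recursively at quasi-polynomial cost. Their assumption is the analogue of (L). OpenAI (2026) and Guo et al. (2026) sample approximately from static targets with subpolynomially many queries. Our output is a signed measure with exact mean, so we do not recover those sampling results.

**Borrowed tools.** We use multilevel Monte Carlo (Giles, 2008), its randomized form (Rhee and Glynn, 2015), and Gaussian derivative weights (Fournié et al., 1999). Lemma 3 is an argument of multilevel Picard type. Expressing weak error through the backward equation goes back to Talay and Tubaro (1990), and simulating that error is the idea of the parametrix method (Bally and Kohatsu-Higa, 2015). Our discount factors are a scalar choice of the reparameterization matrices of SOCM.

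## 3 Multilevel Stochastic Optimal Control Matching

We replace the weighted trajectory in (3) by a finite list of weighted points, each with a regression target.

**Theorem 1 (Multilevel SOCM loss).** *There is a randomized algorithm that returns a finite list $(\alpha_j,x_j,t_j,w_j)_{j\le J}$, with real weights $\alpha_j$, such that the loss*

$$\widehat{\mathcal L}(u)=\sum_{j\le J}\alpha_j\Big(|u(x_j,t_j)-w_j|^2-|w_j|^2\Big)$$

*has the following properties. The list does not depend on $u$.*

*(i) **Landscape.** For every measurable $u$ of linear growth, $\widehat{\mathcal L}(u)$ is integrable and*

$$\mathbb E\,\widehat{\mathcal L}(u)=\mathcal E(u)-\mathcal E(0).$$

*In particular, the expected loss is strictly convex on $\mathcal U$, and its unique minimizer there is $u^*$.*

*(ii) **Weights.** We have $\mathbb E\sum_j\alpha_j=1$, $\ \operatorname{Var}\sum_j\alpha_j\le1$ and $\mathbb E\sum_j\alpha_j^2\le1$.*

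*(iii) **Gradients.** Let $u_\vartheta$ be a parameterized control, and suppose that $u_\vartheta$ and $\Phi=\partial_\vartheta u_\vartheta$ are continuous in $(x,t)$. Put $\phi=\Phi^\top(u_\vartheta-u^*)$. If $\|\Phi\|\le A$, $|\phi|\le A\rho$ and $\phi$ is $A\Lambda$-Lipschitz in $x$, then*

$$\mathbb E\,\nabla_\vartheta\widehat{\mathcal L}(u_\vartheta)=2\int\phi\,d\mu^*,\qquad \operatorname{Var}\nabla_\vartheta\widehat{\mathcal L}(u_\vartheta)\le4A^2\rho_0^2 .$$

*(iv) **Cost.** Both $\mathbb EJ$ and the expected number of operations are at most $\mathsf{Cost}(x_{\rm init})$.*

Part (i) is the conclusion of the SOCM theorem for the control, now for arbitrary $G$. By (4), SOCM needs a batch of $e^{T|z|^2/\lambda}$ trajectories to match (ii).

The same construction removes the weights altogether if the error is measured along the sampling process.

**Proposition 1 (Weight-free matching vector field).** *For every $x$ and $t<T$, one can generate a random vector $w(x,t)$ at expected cost at most $\mathsf{Cost}(x)$ such that*

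$$\mathbb E\,w(x,t)=u^*(x,t),\qquad\operatorname{Var}w(x,t)\le\rho(x)^2 .$$

*Consequently, for all $u,v\in\mathcal U$ and an independent uniform time $t$,*

$$\mathbb E|u(X^v_t,t)-w(X^v_t,t)|^2=\mathbb E|(u-u^*)(X^v_t,t)|^2+\mathcal V,$$

*where $\mathcal V\le\mathbb E\rho(X^v_t)^2$ does not depend on $u$.*

**Proof sketch of Theorem 1.** Full proofs are in Appendices B and C. Rescale so that $\Lambda=\lambda=1$. Let $p(x,t)$ consist of $\nabla V(x,t)$ together with the expected future integral of a test function along the optimal process $X^*$. With $M(s)=e^{-11(s-t)}$, Itô's formula gives

$$p(x,t)=\mathbb E\Big[M(T)\,p(X^*_T,T)+\int_t^TM(s)\,(S+11p)(X^*_s,s)\,ds\ \Big|\ X^*_t=x\Big].$$

Both the source $S$ and the drift of $X^*$ are affine in $p$. The $\nabla V$ block of this identity is the SOCM representation at $v=u^*$, where the weight is constant. We turn it into an algorithm in three steps.

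First, we apply the drift through jumps at the times of a Poisson process of rate $n$. Each jump uses one random estimate of $p$ at a later time. The mean squared error is $O(\rho^2/n)$, with no further dependence on $d$.

Second, we combine the rates $2,4,\dots,2^L$ by randomized telescoping. Level $\ell$ has variance about $2^{-\ell}$ and cost about $2^\ell$. The full series therefore diverges, and truncating it leaves a bias.

Third, we remove this bias exactly. If the estimates that drive the jumps are unbiased, a jump $h$ from a point $y$ contributes only the Taylor remainder $p(y+h)-p(y)-Dp(y)h$ to the bias. Gaussian smoothing gives an unbiased estimator of this remainder of size $|h|^{7/4}$, times a polynomial in the problem size. Jumps have size of order $1/n$, so a polynomially large $n$ absorbs that polynomial. We run the corrected scheme only with probability $1/n$, so $n$ affects the cost only through $\log n$. This gives (2).

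> **Algorithm 1: unbiased estimator $P(x,t)$ of $p(x,t)$** (parameters in Appendix C.4)
>
> 1. Average several copies of the truncated multilevel estimator to obtain $\bar Q$.
> 2. With probability $1-1/n$, return $\bar Q$.
> 3. Otherwise, run two jump schemes on one Brownian path. The first, $Y_L$, is the finest level used in $\bar Q$. The second, $Z$, has rate $n$, calls $P$ recursively and subtracts the estimated remainders.
> 4. Return $\bar Q+n(Z-Y_L)$.

The output is linear in the test function. The list in Theorem 1 records where the test function would be evaluated, and with which coefficients.

**Necessity of the Lipschitz assumption.** A standard hidden-mode argument, as in Ge et al. (2018), shows that the term $CK$ in (2) has the right order. It also shows that bounds on the second derivatives of the data cannot replace (L).

**Proposition 2 (Lower bound).** *For every $d$ there is a finite family of problems with $b=f=0$, $G=\sigma=I$, $\lambda=T=1$ and $\|\nabla^2g\|\le C$, which satisfy (L) with common constants $\Lambda=Cd$ and $R=C\sqrt d$, and which has the following property. Any algorithm that meets the mean and variance guarantees of Theorem 1(iii), or of Proposition 1, on the whole family makes at least $ce^{cK}$ evaluations in expectation on some member.*

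## 4 Examples

**Linear terminal cost.** Take $b=f=0$, $G=\sigma=I$, $T=1$, $g(x)=\sum_ix_i$ and constant controls $u_\vartheta\equiv\vartheta$. The choice $M=I$ is optimal for SOCM, because it makes the matching vector field equal to $u^*$. At $v=u_0=0$, the SOCM gradient divided by $\mathbb E\alpha$ has variance $4d(e^{d/\lambda}-1)$. Theorem 1 applies with $\Lambda=A=1$ and $R=\sqrt d$. It gives the same mean with variance at most $4d(1+\sqrt\lambda)^2$.

**Convex problems.** Let $b$ be affine, let $f$ and $g$ be convex, and let $b,\nabla f,\nabla g$ be $\ell$-Lipschitz in $x$. The cost is jointly convex in the initial state and the open-loop control. For a fixed control, its gradient in the initial state is $\ell(1+T)e^{2\ell T}$-Lipschitz. Minimizing over controls gives

$$0\preceq\nabla^2V\preceq\ell(1+T)e^{2\ell T}I.$$

Thus $\Lambda$ depends on neither $d$ nor $\lambda$. This class contains the Ornstein–Uhlenbeck benchmarks of Domingo-Enrich et al. (2023).

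**Multimodal problems.** Take $b=f=0$, $G=\sigma=I$, $\lambda=T=1$, $x_{\rm init}=0$ and $g(x)=2\sum_i\cos((Ox)_i)$, where $O$ is an unknown orthogonal matrix. The optimal terminal law has $2^d$ modes. The value function separates in the rotated coordinates. Each one-dimensional second derivative is a mean of $-2\cos$ minus a variance of $2\sin$. Hence (L) holds with $\Lambda=6$ and $R=2\sqrt d$.

## 5 Conclusion

Under (L), the SOCM landscape can be estimated exactly, with linear gradient variance and subpolynomial cost. The exponential dependence on $d/\lambda$ is replaced by an exponential dependence on $\Lambda T$, which is necessary.

This is a complexity result. The constants are large, the cost is bounded only in expectation, and we report no experiments. The weights are signed, so a single draw of $\widehat{\mathcal L}$ need not be convex. Superlinear drifts, such as that of the Double Well benchmark, are not covered. Finally, our estimator does not use the learned control, and it would be useful to have a version whose variance vanishes as that control approaches $u^*$.

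## Appendix A. Technical assumptions

In addition to (L), we assume the following.

1. The functions $b,\nabla b,f,\nabla f,G,\sigma$ are continuous.
2. Equation (1) has a solution $V$ such that $V$ and $\nabla V$ are continuous on $\mathbb R^d\times[0,T]$ and of class $C^{2,1}$ on $\mathbb R^d\times[0,T)$.

Under (L), the usual verification argument identifies this solution with the value function.

Put $\Sigma_{t,s}=\int_t^s\sigma\sigma^\top$. One *operation* is any of the following:

- an evaluation of $b$, $\nabla f$, $\nabla g$ or a product $\nabla b\,z$;
- an elementary scalar or vector operation, or a product with $G$, $G^\top$ or $\Sigma_{t,s}^{-1}$;
- a draw of a scalar random variable or of $N(0,\Sigma_{t,s})$.

When $G=\sigma=I$, the last two kinds take $O(d)$ scalar steps.

## Appendix B. Preliminaries for the proofs

### B.1 Normalization

Set $t'=\Lambda t$ and $x'=\sqrt{\Lambda/\lambda}\,(x-x_{\rm init})$. Divide $V$ and $g$ by $\lambda$, divide $f$ by $\Lambda\lambda$, and divide $b,u,R,\rho$ by $\sqrt{\Lambda\lambda}$. This preserves the form of the problem and of our claims. Except in C.6, we therefore assume

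$$\Lambda=\lambda=1,\qquad T=K\ge1,\qquad x_{\rm init}=0,\qquad\rho(x)=\rho_0+|x|\ge\sqrt d .$$

We write $\|\cdot\|_r$ for the $L^r$ norm. Given a starting point $(x,t)$, let $W_s=\int_t^s\sigma\,dB$ and $F=b-GG^\top\nabla V$, and let $X^*$ solve

$$dX^*_s=F(X^*_s,s)\,ds+dW_s,\qquad X^*_t=x.$$

The drift $F$ is $2$-Lipschitz and $|F|\le2\rho$. The Burkholder–Davis–Gundy and Gronwall inequalities give

$$\mathbb E\rho(X^*_s)\le2e^{3(s-t)}\rho(x),\qquad\Big\|\sup_{t\le s'\le s}\rho(X^*_{s'})\Big\|_r\le C(r)\,e^{3(s-t)}\rho(x). \tag{5}$$

### B.2 The augmented field

A *test* consists of continuous functions $\phi_0(x,t)\in\mathbb R^m$ and $\phi_1(x,t)\in\mathbb R^{m\times d}$ and a vector $\mathsf c\in\mathbb R^m$. With $\phi=\phi_0+\phi_1\nabla V$, we require that $\|\phi_1\|\le1$, $|\mathsf c|\le1$, $|\phi|\le\rho$, and that $\phi$ be $1$-Lipschitz in $x$. Fix a test and define

$$\chi(x,t)=e^{-3T}\,\mathbb E\int_t^T\phi(X^*_s,s)\,ds,$$

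$$p=(\nabla V,\chi),\qquad p_T=(\nabla g,0),\qquad S=(\nabla f+\nabla b\,\nabla V,\ e^{-3T}\phi).$$

**Lemma 1.** *The functions $p$ and $S$ are $2$-Lipschitz in $x$ and bounded by $2\rho$. The function $p$ is continuous, is of class $C^{2,1}$ for $t<T$, and satisfies*

$$\partial_tp+\tfrac12\sigma\sigma^\top\!:\!\nabla^2p+Dp\,F+S=0,\qquad p(\cdot,T)=p_T, \tag{6}$$

*where $Dp$ is the Jacobian.*

*Proof.* By (5), $|\chi|\le\rho$. Two optimal paths with the same noise separate by a factor of at most $e^{2(s-t)}$, so $\chi$ is $1$-Lipschitz. The stated bounds now follow from (L). The first block of (6) is the gradient of (1).

For the second block, mollify $F$ and $\phi$ in $x$. The corresponding functions $\chi_\eta$ solve their backward Kolmogorov equations classically, are $1$-Lipschitz, and converge uniformly to $\chi$. By Itô's formula,

$$\chi_\eta(x,t)=\int_t^T\mathbb EH_\eta(x+W_s,s)\,ds,\qquad H_\eta=D\chi_\eta F_\eta+e^{-3T}\phi_\eta,\qquad|H_\eta|\le C\rho .$$

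Differentiating the Gaussian kernel shows that $D\chi_\eta$ is locally $\frac12$-Hölder in $x$, uniformly in $t$ and $\eta$. Hence $D\chi_\eta\to D\chi$ locally uniformly. Thus $\chi$ is the heat potential of $D\chi F+e^{-3T}\phi$, which is continuous, has linear growth and is locally Hölder in $x$. Such a potential is $C^{2,1}$ and solves the inhomogeneous heat equation (Friedman, 1964, Chapter 1). ∎

Put $M(s)=e^{-11(s-t)}$, $\Psi=S+11p$ and

$$Y^*=M(T)\,p_T(X^*_T)+\int_t^TM(s)\,\Psi(X^*_s,s)\,ds .$$

By Itô's formula, (5) and (6), we have $\mathbb EY^*=p(x,t)$ and $\|Y^*\|_2\le C\rho(x)$.

For $q\in\mathbb R^{d+m}$, let $q^\circ$ be its first $d$ coordinates. With all coefficients evaluated at $(y,s)$, define

$$\hat F(y,s,q)=b-GG^\top q^\circ,$$

$$\hat S(y,s,q)=\Big(\nabla f+\nabla b\,q^\circ,\ \ e^{-3T}\big[\phi_0+\phi_1q^\circ+\varsigma\,(\rho(y)+|q^\circ|)\,\mathsf c\big]\Big).$$

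Here $\varsigma$ is a uniform random sign, drawn afresh at each evaluation. It serves only to bound the squared weights in C.5.

The maps $\hat F$ and $\mathbb E_\varsigma\hat S$ are affine in $q$, with Lipschitz constants at most $1$ and $2$. At $q=p(y,s)$ they equal $F$ and $S$. Since $|\nabla f|,|\phi_0|\le2\rho$,

$$|\hat F|\le\rho(y)+|q|,\qquad|\hat S|\le5(\rho(y)+|q|). \tag{7}$$

### B.3 Oracles and weighted cost

An *oracle* is a randomized routine that returns a vector of $\mathbb R^{d+m}$ on input $(y,s)$. Calls use fresh randomness unless stated otherwise.

The *weighted cost* of a run is the sum of $\rho(y)^2$ over all calls to routines, including the initial call and all nested calls, where $y$ is the location of the call. We write $\operatorname{wc}$ for its expectation. Our routines use at most $C$ operations per call in total, so their expected number of operations is at most $C\operatorname{wc}/\rho_0^2$.

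## Appendix C. Proofs of Section 3

### C.1 The jump scheme

Fix a starting point $(x,t)$, an oracle $Q$ and a rate $n\ge1$. Let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process of rate $n$ on $(t,T)$, independent of $W$. The process $X$ starts at $x$ and follows $dX=dW$ between these times. At time $\tau_i$, set

$$y_i=X_{\tau_i-},\qquad q_i=Q(y_i,\tau_i),\qquad h_i=\tfrac1n\hat F(y_i,\tau_i,q_i),\qquad X_{\tau_i}=y_i+h_i .$$

The output is

$$Y=M(T)\,p_T(X_T)+\frac1n\sum_iM(\tau_i)\,\psi_i,\qquad\psi_i=\hat S(y_i,\tau_i,q_i)+11q_i .$$

Only finitely many Gaussian increments are needed. Two schemes can share $W$ by being advanced together in time.

We say that $Q$ has *profile $\theta$ at rate $n$* if $1\le\theta(s)\le n$ and, for all $(y,s)$,

$$\mathbb E|Q(y,s)|^2\le\theta(s)\rho(y)^2,\qquad|\mathbb EQ(y,s)-p(y,s)|^2\le4\theta(s)\rho(y)^2/n .$$

**Lemma 2 (Stability).** *Let $Q$ have profile $\theta$ at rate $n$. Put $\Delta=X-X^*$ and $\mathcal I=n^{-1}\rho(x)^2\int_t^T\theta(s)\,ds$. Then:*

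- *(a) $\mathbb E[e^{-21(\tau-t)}|\Delta_\tau|^2]\le C\mathcal I$ for every stopping time $\tau\in[t,T]$;*
- *(b) $\mathbb E\rho(X_s)^2\le Ce^{21(s-t)}\rho(x)^2$;*
- *(c) $\mathbb E\sum_iM(\tau_i)^2|h_i|^2\le C\mathcal I$;*
- *(d) $\mathbb E|Y-Y^*|^2\le C\mathcal I$.*

*Proof.* The Brownian part cancels in $\Delta$. Let $\mathbb E_Q$ denote the average over one call at $(X_s,s)$. By (7), $\mathbb E_Q|\hat F|^2\le4\theta\rho(X_s)^2$. The compensator of $|\Delta|^2$ therefore has density

$$2\langle\Delta_s,\mathbb E_Q\hat F-F(X^*_s,s)\rangle+\tfrac1n\mathbb E_Q|\hat F|^2\le5|\Delta_s|^2+\tfrac{8\theta}n\rho(X_s)^2\le21|\Delta_s|^2+\tfrac{16\theta}n\rho(X^*_s)^2 .$$

The last step uses $\rho(X_s)\le\rho(X^*_s)+|\Delta_s|$ and $\theta\le n$. Localization and Fatou's lemma give

$$\mathbb E[e^{-21(\tau-t)}|\Delta_\tau|^2]\le\frac{16}n\int_t^Te^{-21(s-t)}\theta(s)\,\mathbb E\rho(X^*_s)^2ds .$$

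By (5), the right side is at most $C\mathcal I$, which is (a). It is also at most $C\rho(x)^2$, because $\theta\le n$, and this gives (b).

The quantity in (c) equals $n^{-1}\int M^2\,\mathbb E|\hat F|^2ds$. It is at most $C\mathcal I$ by (b).

For (d), write

$$\begin{aligned}Y-Y^*={}&M(T)\big(p_T(X_T)-p_T(X^*_T)\big)+\int_t^TM\big(\Psi(X_s,s)-\Psi(X^*_s,s)\big)ds\\&+\int_t^TM\big(\mathbb E_Q\psi-\Psi(X_s,s)\big)ds+\mathcal M,\end{aligned}$$

where $\mathcal M$ is the compensated sum of the terms $M(\tau_i)\psi_i/n$.

By (a), $\|M(s)\Delta_s\|_2\le Ce^{-(s-t)/2}\sqrt{\mathcal I}$, which bounds the first two terms. By (b), the third integrand has $L^2$ norm at most $Ce^{-(s-t)/2}\rho(x)\sqrt{\theta(s)/n}$. Its integral is at most $C\sqrt{\mathcal I}$ by Cauchy–Schwarz. Finally, $\mathbb E|\mathcal M|^2=n^{-1}\int M^2\,\mathbb E|\psi|^2ds\le C\mathcal I$ by (7) and (b). ∎

### C.2 Truncated multilevel oracles

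Fix $\epsilon\in(0,1/280]$. For a large universal constant $C_1\ge42$, put

$$\beta_L(t)=C_1\,2^{\epsilon L}e^{C_1(T-t)/\epsilon}.$$

Let $Y_0=0$. For $\ell\ge1$, let $Y_\ell$ be the output of the jump scheme with rate $2^\ell$ and oracle $Q_{\ell-1}$. The oracle $Q_L(x,t)$ is defined as follows.

- If $\beta_L(t)\ge2^{L+1}$, it returns $0$. In particular, $Q_0=0$.
- Otherwise it draws $\ell\ge1$ with probability $2^{-\ell}$. If $\ell>L$, it returns $0$. If $\ell\le L$, it returns $2^\ell(Y_\ell-Y_{\ell-1})$, with both schemes sharing $W$.

In the second case, $\mathbb EQ_L=\mathbb EY_L$.

**Lemma 3.** *For every $L\ge0$, the oracle $Q_L$ has profile $\min(\beta_L,2^{L+1})$ at rate $2^{L+1}$. Moreover, at every $(x,t)$,*

$$\mathbb E|Y_L-Y^*|^2\le2^{-L}\beta_L(t)\rho(x)^2,\quad\operatorname{wc}(Q_L)\le\beta_L(t)\rho(x)^2,\quad\operatorname{wc}(Y_L)\le2^L\beta_L(t)\rho(x)^2 .$$

*Proof.* We use induction on $L$ and the estimate

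$$\sum_{\ell=1}^L\int_t^Te^{21(s-t)}\beta_{\ell-1}(s)\,ds\le\frac{2\epsilon}{C_1}\cdot\frac{\beta_L(t)}{2^\epsilon-1}\le\frac{4\beta_L(t)}{C_1}. \tag{8}$$

Put $\eta_\ell=2^\ell\,\mathbb E|Y_\ell-Y^*|^2/\rho(x)^2$. Then $\eta_0\le C$. For $1\le\ell\le L$, the induction hypothesis and Lemma 2(d) give $\eta_\ell\le C\int_t^T\beta_{\ell-1}$. Since $\beta_L\ge C_1$, for large $C_1$ we get

$$6\sum_{\ell=0}^L\eta_\ell\le C+C\beta_L(t)/C_1\le\beta_L(t).$$

This proves the error bound.

In the first case of the definition, the profile conditions follow from $|p|\le2\rho$. In the second case,

$$\mathbb E|Q_L|^2=\sum_{\ell=1}^L2^\ell\,\mathbb E|Y_\ell-Y_{\ell-1}|^2\le6\rho(x)^2\sum_{\ell=0}^L\eta_\ell,\qquad|\mathbb EQ_L-p|^2\le\mathbb E|Y_L-Y^*|^2,$$

so they hold again.

By Lemma 2(b) and the induction hypothesis, for $1\le\ell\le L$,

$$\operatorname{wc}(Y_\ell)\le\rho(x)^2\Big(1+C2^\ell\int_t^Te^{21(s-t)}\beta_{\ell-1}(s)\,ds\Big).$$

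Also, $\operatorname{wc}(Q_L)\le\rho(x)^2+\sum_{\ell=1}^L2^{-\ell}\big(\operatorname{wc}(Y_\ell)+\operatorname{wc}(Y_{\ell-1})\big)$. Both cost bounds follow from (8) when $C_1$ is large. ∎

### C.3 Unbiased derivatives and Taylor remainders

Two of our routines call themselves. The next lemma handles both.

**Lemma 4 (Recursion).** *Consider three requirements on a routine: for each input, it has a prescribed mean, its second moment obeys a prescribed finite bound, and its expected weighted cost obeys a prescribed finite bound. Suppose that returning the exact mean in a single call meets them. Suppose also that a recursive routine meets them whenever its self-calls are replaced by a routine that does. Then the recursive routine terminates almost surely and meets them.*

*Proof.* Fix an input. Let the $j$-th truncation return the exact mean at recursion depth $j$. By induction, every truncation meets the requirements. A run that reaches depth $j$ has weighted cost at least $j$, so the $j$-th truncation reaches that depth with probability $O(1/j)$.

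Couple all runs through the same randomness. If the $j$-th truncation does not reach depth $j$, it coincides with all later truncations and with the untruncated run. Hence outputs and costs eventually agree almost surely. Fatou's lemma preserves the two bounds, and boundedness in $L^2$ preserves the mean. ∎

For $t<T$, write

$$\mathcal R(x,t;h)=p(x+h,t)-p(x,t)-Dp(x,t)h,\qquad\omega(t)=1+(T-t)^{-3/8}.$$

Note that $|\mathcal R|\le4|h|$.

**Lemma 5.** *Let $\Theta,\mathcal C\ge1$ and $\nu\in[2,3]$. Suppose that for all $y$ and all $s\ge t$, an oracle $P$ satisfies*

$$\mathbb EP(y,s)=p(y,s),\qquad\mathbb E|P(y,s)|^2\le\Theta\rho(y)^2,\qquad\operatorname{wc}(P(y,s))\le\mathcal C\rho(y)^\nu .$$

*Then there are unbiased estimators $\hat D(x,t;h)$ of $Dp(x,t)h$ and $\hat{\mathcal R}(x,t;h)$ of $\mathcal R(x,t;h)$ such that, for a universal constant $C_0$,*

$$\|\hat D\|_2\le C_0\kappa^2\Theta\,\rho(x)^2|h|,\qquad\operatorname{wc}(\hat D)\le C\mathcal C\rho(x)^\nu,$$

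$$\|\hat{\mathcal R}\|_2\le C_0\kappa^4\Theta^2(\rho(x)+|h|)^3\,\omega(t)\,|h|^{7/4},\qquad\operatorname{wc}(\hat{\mathcal R})\le C\mathcal C(\rho(x)+|h|)^\nu .$$

*Proof.* For a constant $\gamma>0$, put $H_\gamma=Dp\,F+S+\gamma p$, which has linear growth. Equation (6) and Itô's formula give

$$p(x,t)=\mathbb E\Big[e^{-\gamma(T-t)}p_T(x+W_T)+\int_t^Te^{-\gamma(s-t)}H_\gamma(x+W_s,s)\,ds\Big]. \tag{9}$$

Let $\xi_s=\langle\Sigma_{t,s}^{-1}W_s,h\rangle$. This is a centered Gaussian variable with variance $v_s=\langle\Sigma_{t,s}^{-1}h,h\rangle\le\kappa^2|h|^2/(s-t)$.

For $H$ of linear growth, the first and second derivatives of $x\mapsto\mathbb EH(x+W_s)$ in direction $h$ are $\mathbb E[\xi_sH(x+W_s)]$ and $\mathbb E[(\xi_s^2-v_s)H(x+W_s)]$. Since $(s-t)^{-1/2}$ is integrable, (9) may be differentiated once under the time integral.

*The derivative.* Take $\gamma=C_*\kappa^2\Theta\rho(x)^2$, with $C_*$ a large universal constant. Draw $\delta>0$ with density $\sqrt{\gamma/(\pi\delta)}\,e^{-\gamma\delta}$, and put $s=t+\delta$. If $s<T$, set $y=x+W_s$ and $q=P(y,s)$, and draw a fair coin $\iota\in\{0,1\}$. Return

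$$\begin{aligned}\hat D(x,t;h)={}&e^{-\gamma(T-t)}\xi_T\big(p_T(x+W_T)-p_T(x)\big)\\&+\mathbf 1_{s<T}\sqrt{\pi\delta/\gamma}\ \xi_s\Big[\hat S(y,s,q)+\gamma q+2\iota\,\hat D\big(y,s;\hat F(y,s,q)\big)\Big].\end{aligned}$$

The self-call is made only if $\iota=1$.

We apply Lemma 4. Suppose that a self-call with input $(y,s;z)$ is unbiased, has $L^2$ norm at most $a\rho(y)^2|z|$, and has $\operatorname{wc}\le10\,\mathcal C\rho(y)^\nu$. Given $(s,W)$, the bracket then has mean $H_\gamma(y,s)$. So the output is unbiased, by the derivative of (9).

The conditional $L^2$ norm of the bracket is at most $C\gamma\sqrt\Theta\,\rho(y)+4a\sqrt\Theta\,\rho(y)^3$. On $\{s<T\}$, we have $\|\sqrt\delta\,\xi_s\|_4\le C\kappa|h|$ and $\|W_s\|_{12}\le C\sqrt{d/\gamma}\le CC_*^{-1/2}$. Hölder's inequality gives

$$\|\hat D\|_2\le C\kappa|h|\Big(\sqrt d+\sqrt{\gamma\Theta}\,\rho(x)+a\sqrt{\Theta/\gamma}\,\rho(x)^3\Big)\le C\Big(\sqrt{C_*}\,\kappa^2\Theta+\frac a{\sqrt{C_*}}\Big)\rho(x)^2|h| .$$

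For large $C_*$ and $a=2C\sqrt{C_*}\,\kappa^2\Theta\ge2$, this is at most $a\rho(x)^2|h|$.

For large $C_*$ we also have $\mathbb E[\mathbf 1_{s<T}\rho(y)^\nu]\le\frac32\rho(x)^\nu$. The expected weighted cost is then at most $\big(1+\frac32(\mathcal C+5\mathcal C)\big)\rho(x)^\nu\le10\,\mathcal C\rho(x)^\nu$. Lemma 4 applies.

*The remainder.* Use (9) with $\gamma=1$. With $q=P(y,s)$, the vector

$$\hat H(y,s)=\hat D\big(y,s;\hat F(y,s,q)\big)+\hat S(y,s,q)+q$$

has mean $H_1(y,s)$ and $L^2$ norm at most $C\kappa^2\Theta^{3/2}\rho(y)^3$.

Draw $U$ uniformly on $[0,1]$ and $\delta>0$ with density $\delta^{-7/8}e^{-\delta}/\Gamma(1/8)$, and put $s=t+\delta$. If $s<T$, define

$$I=\begin{cases}\xi_s\big(\hat H(x+Uh+W_s,s)-\hat H(x+W_s,s)\big),&\delta\le|h|^2,\\[2pt](1-U)(\xi_s^2-v_s)\,\hat H(x+Uh+W_s,s),&\delta>|h|^2.\end{cases}$$

By the two integral forms of Taylor's formula, the mean of $I$ given $\delta$ is, in both cases, the first-order remainder of $x\mapsto\mathbb EH_1(x+W_s,s)$. Its conditional $L^2$ norm is at most

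$$C\kappa^4\Theta^{3/2}(\rho(x)+|h|)^3(1+\delta)^{3/2}\min\big(|h|/\sqrt\delta,\ |h|^2/\delta\big).$$

The minimum is at most $|h|^{7/4}\delta^{-7/8}$.

For the terminal term, put

$$I_T=\xi_T\big[p_T(x+Uh+W_T)-p_T(x+W_T)-p_T(x+Uh)+p_T(x)\big].$$

Its mean is the first-order remainder of $x\mapsto\mathbb Ep_T(x+W_T)$. The bracket has norm at most $2\min(|h|,|W_T|)\le2|h|^{3/4}|W_T|^{1/4}$. Therefore $\|I_T\|_2\le C\kappa d^{1/8}(T-t)^{-3/8}|h|^{7/4}$.

It follows that

$$\hat{\mathcal R}=e^{-(T-t)}I_T+\mathbf 1_{s<T}\,\Gamma(1/8)\,\delta^{7/8}I$$

has the required mean and norm. It uses $\hat H$ at most twice, at points $y$ with $\mathbb E\rho(y)^\nu\le C(\rho(x)+|h|)^\nu$. This gives the cost bound. ∎

### C.4 The exact oracle

**Proposition 3.** *There is a universal constant $C_2$ such that, for every $\epsilon\in(0,1/280]$, Algorithm 1 terminates almost surely and satisfies*

$$\mathbb EP(x,t)=p(x,t),\qquad\mathbb E|P(x,t)|^2\le C_2e^{C_2T}\rho(x)^2,$$

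$$\operatorname{wc}(P(x,t))\le e^{CT/\epsilon}\,(\kappa\rho(x))^{280\epsilon}\,\rho(x)^2 .$$

*Proof.* **Parameters.** Put

$$\theta(t)=C_2e^{C_2(T-t)},\quad\Theta=\theta(0),\quad N=e^{C_3T}\kappa\rho(x),\quad n=N^{70},\quad\nu=2+280\epsilon .$$

The universal constant $C_3$ is chosen after $C_2$. We may therefore assume that $N/(\kappa\rho(x))$ exceeds any fixed expression of the form $Ce^{CT}\Theta^C$. In the second-moment estimates below, the constants $C$ depend on neither $C_2$ nor $C_3$.

Let $L$ be the least nonnegative integer with $2^L\ge n\beta_L(0)$, and put $\beta=\beta_L(0)$. By minimality, $2^L\le2n\beta$. Hence $\beta\le\beta_0(0)(2n\beta)^\epsilon$, and so $\beta\le\beta_0(0)^2(2n)^{2\epsilon}$. Consequently,

$$5\beta^2\rho(x)^2\le\mathcal C_0\,\rho(x)^\nu,\qquad\text{where }\ \mathcal C_0=10\,\beta_0(0)^4(e^{C_3T}\kappa)^{280\epsilon}. \tag{10}$$

Let $\mathcal C(t)=2\,\mathcal C_0e^{C_4(T-t)}$, with $C_4$ a large universal constant. By Lemma 4, we may assume that the self-calls satisfy

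$$\mathbb EP(y,s)=p(y,s),\quad\mathbb E|P(y,s)|^2\le\theta(s)\rho(y)^2,\quad\operatorname{wc}(P(y,s))\le\mathcal C(s)\rho(y)^\nu, \tag{11}$$

and it suffices to prove (11) for the output. These bounds imply the proposition.

**The corrected scheme.** Run the jump scheme with rate $n$ and oracle $P$, which has profile $\theta$. Let $\tau$ be the first $\tau_i$ with $\rho(y_i)+|h_i|>N^2$, and let $\tau=T$ if there is none. The simulation stops at $\tau$. Define the following quantities.

- For $\tau_i<\tau$, let $\bar{\mathcal R}_i$ be the average of $k_i=1+\lfloor N^{22}\omega(\tau_i)^2|h_i|^{3/2}\rfloor$ copies of $\hat{\mathcal R}(y_i,\tau_i;h_i)$.
- If $\tau<T$, write $y_\tau$ and $h_\tau$ for the position and jump at $\tau$. Let $\bar P$ be the average of $\lceil\Theta\rceil$ copies of $P(y_\tau,\tau)$. Let $\bar D$ be the average of $\lceil(C_0\kappa^2\Theta\rho(y_\tau)^2)^2\rceil$ copies of $\hat D(y_\tau,\tau;h_\tau)$.
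- If $\tau=T$, let $\bar P=p_T(X_T)$ and $\bar D=0$.

Set

$$Z=M(\tau)(\bar P+\bar D)+\frac1n\sum_{\tau_i\le\tau}M(\tau_i)\psi_i-\sum_{\tau_i<\tau}M(\tau_i)\bar{\mathcal R}_i .$$

Let $\bar Q$ be an independent average of $\lceil\beta\rceil$ copies of $Q_L(x,t)$. The output of Algorithm 1 is

$$P(x,t)=\bar Q+n\,\iota\,(Z-Y_L),\qquad\iota\sim\mathrm{Bernoulli}(1/n).$$

Here $Z$ and $Y_L$ share $W$, and they are computed only if $\iota=1$.

Since $\beta_L(t)\le\beta\le2^L/n$, the oracle $Q_L$ is in the second case of its definition. Lemma 3 gives

$$\mathbb E\bar Q=\mathbb EY_L,\qquad\operatorname{Var}\bar Q\le\rho(x)^2,\qquad\mathbb E|Y_L-Y^*|^2\le\rho(x)^2/n. \tag{12}$$

We need two bounds for a jump $h$ from a point $(y,s)$. By Lemma 5 and (7),

$$\|\hat{\mathcal R}(y,s;h)\|_2\le N^{11}\omega(s)|h|^{7/4}\quad\text{if }\rho(y)+|h|\le N^2, \tag{13}$$

$$\mathbb E\big[|h|^2\,\big|\,y,s\big]\le N^6/n^2\quad\text{if }\rho(y)\le N^2. \tag{14}$$

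In particular, given the jump scheme, $\bar{\mathcal R}_i$ has mean $\mathcal R_i=\mathcal R(y_i,\tau_i;h_i)$ and variance at most $|h_i|^2$.

**Second moment of $Z-Y^*$.** For the analysis, continue the uncorrected jump scheme to time $T$, and let $Y$ be its output. Let $Y'$ be the output of the part that starts from $(X_\tau,\tau)$. Then

$$Z-Y=-\sum_{\tau_i<\tau}M(\tau_i)\bar{\mathcal R}_i+\mathbf 1_{\tau<T}\,M(\tau)(\bar P+\bar D-Y'). \tag{15}$$

The sum is a compensated martingale plus its compensator. Given the scheme, $\bar{\mathcal R}_i$ has second moment at most $17|h_i|^2$. By Lemma 2(c), the martingale therefore has second moment at most $C\mathcal I$. By (13) and (14), the compensator has norm at most

$$\int_t^TM(s)\,n\,N^{11}\omega(s)\,(N^3/n)^{7/4}ds\le CN^{17}n^{-3/4}\le Cn^{-1/2}.$$

On $\{\tau<T\}$, put $\zeta=\rho(y_\tau)+|h_\tau|>N^2$. Given the scheme up to $\tau$, each of $\bar P$, $\bar D$ and $Y'$ has second moment at most $C\zeta^2$. For $Y'$ this follows from Lemma 2(d) and $\Theta T\le n$.

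Let $\rho_*=\sup_s\rho(X^*_s)$, so that $\zeta\le\rho_*+|\Delta_\tau|+2|h_\tau|$. Separating the cases $\rho_*\le\zeta/2$ and $\rho_*>\zeta/2$ gives

$$\zeta^2\le C\big(|\Delta_\tau|^2+|h_\tau|^2\big)+4\rho_*^2\,\mathbf 1_{\rho_*>N^2/2}.$$

By (5), $\|\rho_*\|_{74}\le N$. The last term thus has expectation at most $4N^{74}(N^2/2)^{-72}=C/n$. With Lemma 2(a) and (c), we obtain $\mathbb E[\mathbf 1_{\tau<T}M(\tau)^2\zeta^2]\le C(\mathcal I+1/n)$. Combining this with (15) and Lemma 2(d),

$$\mathbb E|Z-Y^*|^2\le\frac{C\rho(x)^2}n\Big(1+\int_t^T\theta(s)\,ds\Big). \tag{16}$$

**Mean.** Itô's formula for processes with jumps and (6) give

$$\begin{aligned}M(\tau)\,p(X_{\tau-},\tau)={}&p(x,t)+\int_t^\tau M\,Dp\,dW-\int_t^\tau M\,(Dp\,F+\Psi)(X_s,s)\,ds\\&+\sum_{\tau_i<\tau}M(\tau_i)\big(Dp(y_i,\tau_i)h_i+\mathcal R_i\big).\end{aligned}$$

The formula extends to $\tau=T$ because $p$ is continuous and $Dp$ is bounded. Hence the conditional mean of $Z$ given the jump scheme is

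$$p(x,t)+\int_t^\tau M\,Dp\,dW+\sum_{\tau_i\le\tau}M(\tau_i)\Big(Dp(y_i,\tau_i)h_i+\frac{\psi_i}n\Big)-\int_t^\tau M\,(Dp\,F+\Psi)(X_s,s)\,ds .$$

The self-calls are unbiased, and $\hat F$ and $\mathbb E_\varsigma\hat S$ are affine in $q$. The last integral is therefore exactly the compensator of the sum. Both martingales are square integrable, so $\mathbb EZ=p(x,t)$. By (12), $\mathbb EP(x,t)=p(x,t)$.

From (12) and (16),

$$\mathbb E|P(x,t)|^2\le|p(x,t)|^2+\operatorname{Var}\bar Q+n\,\mathbb E|Z-Y_L|^2\le C\big(1+\theta(t)/C_2\big)\rho(x)^2 .$$

This is at most $\theta(t)\rho(x)^2$ once $C_2\ge2C$.

**Cost.** By Lemma 3, the initial call, $\bar Q$ and $Y_L$ together contribute at most

$$(1+2\beta^2+2^L\beta/n)\rho(x)^2\le5\beta^2\rho(x)^2.$$

By (10), this is at most $\mathcal C_0\rho(x)^\nu$. It remains to bound $\operatorname{wc}(Z)/n$.

On $\{s\le\tau\}$ we have $\rho(X_{s-})\le\bar\rho:=N^2+2\sup_{s'}|W_{s'}|$, and $\|\bar\rho\|_7\le CN^2$. Moreover, either $\rho(X_{s-})\le2\rho(X^*_s)$ or $\rho(X_{s-})\le2|\Delta_{s-}|$. By (5), Lemma 2(a) and $\mathcal I\le N^3/n$,

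$$\mathbb E\big[\mathbf 1_{s\le\tau}\,\rho(X_{s-})^\nu\big]\le8\,\mathbb E\rho(X^*_s)^\nu+2\|\Delta_s\|_2\,\|\bar\rho^2\|_2\le Ce^{9(s-t)}\rho(x)^\nu. \tag{17}$$

Consider a jump from $(y,s)$ with $s\le\tau$. Its oracle call has expected weighted cost at most $\mathcal C(s)\rho(y)^\nu$. Remainders are computed only on the event $E=\{\rho(y)+|h|\le N^2\}$. By (14), the number $k$ of copies and the jump $h$ satisfy

$$\mathbb E[(k-1)\mathbf 1_E]\le N^{-78}\omega(s)^2,\qquad\mathbb E[|h|^\nu\mathbf 1_E]\le N^8/n^2\le1 .$$

By Lemma 5, the expected weighted cost of these remainders is at most

$$C\,\mathcal C(s)\,\mathbb E\big[k(\rho(y)+|h|)^\nu\mathbf 1_E\big]\le C\,\mathcal C(s)\big(\rho(y)^\nu+\omega(s)^2/N\big).$$

The averages $\bar P$ and $\bar D$ contribute at most $C\,\mathcal C(t)N^5\,\mathbb E\bar\rho^7\le C\,\mathcal C(t)N^{19}$.

Jumps arrive at rate $n$, and $\int_t^T\mathcal C(s)\omega(s)^2ds\le C\,\mathcal C(t)$. Using (17),

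$$\frac{\operatorname{wc}(Z)}n\le C\rho(x)^\nu\Big(\int_t^Te^{9(s-t)}\mathcal C(s)\,ds+\frac{\mathcal C(t)}N\Big)\le C\Big(\frac1{C_4-9}+\frac1N\Big)\mathcal C(t)\rho(x)^\nu .$$

For large $C_3$ and $C_4$, this is at most $\frac12\mathcal C(t)\rho(x)^\nu$. Since $\mathcal C_0\le\frac12\mathcal C(t)$, the output satisfies (11). ∎

### C.5 Proof of Theorem 1 and Proposition 1

Take $\epsilon=\min\big(1/280,\sqrt{T/\log(\kappa\rho_0)}\big)$, with $\epsilon=1/280$ if $\kappa\rho_0=1$. By Proposition 3 and B.3, one run of $P(0,0)$ uses at most $\exp\big(CT+C\sqrt{T\log(\kappa\rho_0)}\big)$ operations in expectation.

**The list.** In every routine, the locations, the numbers of calls, the scalar coefficients and the first $d$ coordinates of the output depend on neither the test nor the signs $\varsigma$. The last $m$ coordinates enter only through evaluations of $\hat S$, and they are only combined linearly. The last block of $P(0,0)$ therefore has the form

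$$e^{-3T}\sum_ja_j\Big[\phi_0(x_j,t_j)+\phi_1(x_j,t_j)q_j^\circ+\varsigma_j\big(\rho(x_j)+|q^\circ_j|\big)\mathsf c\Big].$$

Here $j$ runs over the evaluations $\hat S(x_j,t_j,q_j)$. The list $(a_j,x_j,t_j,q^\circ_j)$ can be generated without knowing the test, by passing the scalar coefficients down the recursion. Given the list, the signs are independent and uniform.

Concatenate $J_0=\lceil\Theta e^{6T}\rceil$ independent lists, and set

$$\alpha_j=\frac{a_j}{TJ_0},\qquad w_j=-G(t_j)^\top q_j^\circ .$$

Since $J_0\le e^{CT}$, part (iv) holds. Each evaluation of $\hat S$ comes with its own oracle call at the same point, so

$$\mathbb E\sum_j\rho(x_j)^2<\infty. \tag{18}$$

Proposition 3, applied to any test with $\mathsf c=0$, gives

$$\mathbb E\sum_j\alpha_j(\phi_0+\phi_1q^\circ_j)=\int\phi\,d\mu^*,\qquad\operatorname{Var}\sum_j\alpha_j(\phi_0+\phi_1q^\circ_j)\le\rho_0^2, \tag{19}$$

where $\phi_0$ and $\phi_1$ are evaluated at $(x_j,t_j)$. Now apply it with $\phi_0=0$, $\phi_1=0$ and $m=\mathsf c=1$. Averaging over the signs gives

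$$\mathbb E\sum_j\alpha_j^2\big(\rho(x_j)+|w_j|\big)^2\le\rho_0^2. \tag{20}$$

**Part (ii).** Use (19) with $\phi_0=\rho_0$ and $\phi_1=0$, and use (20) with $\rho\ge\rho_0$.

**Part (iii).** We have $\nabla_\vartheta\widehat{\mathcal L}(u_\vartheta)=2\sum_j\alpha_j\Phi^\top(u_\vartheta-w_j)$. Apply (19) with $\phi_0=\Phi^\top u_\vartheta/A$ and $\phi_1=\Phi^\top G^\top/A$.

**Part (i).** By (18), (20) and Cauchy–Schwarz,

$$\mathbb E\sum_j|\alpha_j|\,\rho(x_j)\big(\rho(x_j)+|w_j|\big)<\infty. \tag{21}$$

Let $\varphi$ be a scalar function and $\eta$ a vector field, both smooth and compactly supported. A small multiple of $(\phi_0,\phi_1)=(\varphi,-\eta^\top G^\top)$ is a test. So (19) gives

$$\mathbb E\sum_j\alpha_j\big(\varphi(x_j,t_j)+\langle\eta(x_j,t_j),w_j\rangle\big)=\int\big(\varphi+\langle\eta,u^*\rangle\big)\,d\mu^* .$$

By (21), both sides are integrals of $(\varphi,\eta)$ against finite vector measures, and these measures must coincide. Dominated convergence, again using (21), extends the identity to all measurable $\varphi=O(\rho^2)$ and $\eta=O(\rho)$. Taking $\varphi=|u|^2$ and $\eta=-2u$ yields $\mathbb E\widehat{\mathcal L}(u)=\mathcal E(u)-\mathcal E(0)$.

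The drift $F$ has linear growth and $\sigma^{-1}$ is bounded. By Girsanov's theorem, the law of $X^{u^*}_t$ is equivalent to a nondegenerate Gaussian law for $t>0$. Hence $\mu^*$ has full support, which gives strict convexity and uniqueness among continuous controls. ∎

**Proof of Proposition 1.** Assumption (L) also holds with $x_{\rm init}$ replaced by $x$ and $R$ replaced by $R+\Lambda|x-x_{\rm init}|$. This change replaces $\rho_0$ by $\rho(x)$. After recentering in this way, choose $\epsilon$ as above and average $\lceil\Theta\rceil$ copies of $-G(t)^\top P(0,t)^\circ$. Proposition 3 gives the mean, the variance and the cost. The decomposition of the loss follows by conditioning on $(X^v_t,t)$. ∎

### C.6 Proof of Proposition 2

Take $x_{\rm init}=0$. A greedy construction and Hoeffding's inequality give a set $\mathcal Z\subset\{\pm1\}^d$ of at least $e^{d/3}$ points whose pairwise Hamming distances exceed $d/16$. The closed balls $\mathcal B_z$ of radius $\sqrt d/4$ around these points are disjoint.

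Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/16,\infty)$. The family consists of $g=0$ and

$$g_z(x)=-5d\,\varphi\big(|x-z|^2/d\big),\qquad z\in\mathcal Z .$$

Then $|\nabla g_z|\le C\sqrt d$ and $\|\nabla^2g_z\|\le C$. The value function is $V(x,t)=-\log\mathbb Ee^{-g(x+B_{1-t})}$. Under the tilted Gaussian law, $\nabla V$ is the mean of $\nabla g$, and $\nabla^2V$ is the mean of $\nabla^2g$ minus the covariance of $\nabla g$. So (L) holds with $\Lambda=Cd$ and $R=C\sqrt d$, and $\rho_0\le Cd$.

The cube of side $1/4$ centered at $z$ has standard Gaussian measure at least $e^{-3d}$, and $g_z=-5d$ on it. Therefore

$$\mathsf m:=\mathbb E\big[e^{-g_z(B_1)}-1\big]\ge(e^{5d}-1)e^{-3d}\ge7 .$$

Gaussian differentiation gives $u^*(0,0)=\mathbb E[B_1(e^{-g_z(B_1)}-1)]/(1+\mathsf m)$. Every point of $\mathcal B_z$ has component at least $\frac34\sqrt d$ in the direction of $z$. Hence $|u^*(0,0)|\ge\sqrt d/2$ for $g_z$, whereas $u^*=0$ for $g=0$.

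Either guarantee yields an unbiased estimator of $u^*(0,0)$ with variance at most $\rho_0^2$. For Proposition 1 this is immediate. For Theorem 1(iii), take $u_\vartheta\equiv\vartheta$ at $\vartheta=0$, with $A=1$. Since $b=f=0$, the process $u^*(X^*_t,t)$ is a martingale, so the gradient has mean $-2u^*(0,0)$.

Let $\bar w$ be the average of $k=\lceil100\rho_0^2/d\rceil\le Cd$ independent runs. By Chebyshev's inequality, the event $|\bar w|\ge\sqrt d/4$ has probability at most $0.16$ under $g=0$ and at least $0.84$ under each $g_z$.

With the same randomness, the runs for $0$ and $g_z$ agree until the first query in $\mathcal B_z$. So under $g=0$, each ball is queried with probability at least $0.68$. The balls are disjoint, so the $k$ runs make at least $0.68\,e^{d/3}$ queries in expectation. A single run therefore makes at least $0.68\,e^{d/3}/(Cd)\ge ce^{cK}$ queries in expectation. ∎
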